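\documentclass[a4paper, conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ep}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\Cs}{{\mathcal C}}
\newcommand{\vc}[1]{{\mathbf{#1}}}
\newcommand{\nadd}[1]{\boxplus_{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}

\title{A sharp entropy power inequality for overlapping beamsplitter sums of dependent discrete random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

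\maketitle

\begin{abstract}
We prove a sharp inequality of Madiman--Barron type for beamsplitter addition on the non-negative integers. It bounds the entropy photon number of a sum from below by those of overlapping partial sums. No moments are assumed, and the inputs may be arbitrarily dependent if each partial sum is conditioned on its complement. For independent inputs whose sum has finite entropy, equality holds exactly when they are all geometric, whatever their means. The proof is elementary and rests on a Leibniz rule for tail probabilities. The inequality extends to random vectors and to finite-dimensional quantum side information. In optical terms, the inputs are always diagonal in the number basis.
\end{abstract}

\section{Introduction and notation}

Shannon's Entropy Power Inequality (EPI) \cite{shannon,stam} bounds the entropy of a sum of independent continuous random variables using the entropies of the summands. Artstein, Ball, Barthe and Naor \cite{abbn} and Madiman and Barron \cite{madiman} (see also \cite{ghassemi}) found a stronger statement, in which the summands are replaced by overlapping partial sums. This single inequality contains both the EPI and the monotonicity of entropy in the Central Limit Theorem, and it is sharp for Gaussian summands with arbitrary variances.

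On the non-negative integers $\ZZ_+$, the analogous results built around the Poisson family assume ultra-log-concavity \cite{johnsonyu}. Guha, Shapiro and Garc\'ia-Patr\'on \cite{guha} proposed to use the geometric family and the beamsplitter addition $\nadd{\eta}$ instead. A geometric variable with mean $\lambda \geq 0$ (we allow $\lambda=0$) has entropy
\[ g(\lambda) := (1+\lambda)\log(1+\lambda) - \lambda\log\lambda, \]
in natural units. The role of entropy power is played by the entropy photon number $V(X) := g^{-1}(H(X))$. It was conjectured in \cite{guha} that
\begin{equation} \label{eq:conj}
V(X \nadd{\eta} Y) \geq \eta V(X) + (1-\eta) V(Y)
\end{equation}
for independent $X$ and $Y$, and that entropy increases under repeated beamsplitter addition of independent identically distributed (i.i.d.) variables. Johnson and Guha \cite{jg} described $\nadd{\eta}$ by a product of Laguerre generating functions and deduced a de Bruijn identity. They put this classical formalism forward as a route to both conjectures.

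For finite means, both conjectures now follow from theorems about quantum states. Monotonicity was proved by Beigi and Mehrabi \cite{beigi}. They obtain an inequality for overlapping sums with $e^{H}$ in place of $V$, extending the quantum EPI of \cite{koenig,dmg}. Inequality \eqref{eq:conj} was proved for geometric $Y$ in \cite{dtg}. In general it is a case of the Entropy Photon Number Inequality (EPnI), which was conjectured in \cite{ges} and proved in a recent OpenAI preprint \cite{openai}. However, the bound of \cite{beigi} is in general not attained by geometric inputs with unequal means, while the theorem of \cite{openai} concerns two disjoint inputs. Both assume independence.

Here we prove the sharp inequality for overlapping sums on $\ZZ_+$, and show that it needs neither independence nor moments. Write $V(X|W) := g^{-1}(H(X|W))$, with $g^{-1}(\infty) = \infty$. The simplest case of our result is that
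\begin{equation} \label{eq:two}
V(X \nadd{\eta} Y) \geq \eta V(X|Y) + (1-\eta) V(Y|X)
\end{equation}
for \emph{every} joint distribution of $(X,Y)$ on $\ZZ_+^2$. The direct analogues of \eqref{eq:two} for real random variables and for general quantum states are both false.

To allow dependence, we express the operation as a Markov kernel. Let $\LL_n$ be the Laguerre polynomials, normalized by $\LL_n(0)=1$. Fix $N \geq 2$ and weights $\eta_1,\ldots,\eta_N>0$ with sum $1$. For $s \subseteq [N] := \{1,\ldots,N\}$, put $\eta_s := \sum_{i\in s}\eta_i$ and $s^c := [N]\setminus s$.

\begin{definition} \label{def:sum}
For non-empty $s \subseteq [N]$ and $\vc{x}\in\ZZ_+^N$, define $K_s[n|\vc{x}]$ by the polynomial identity
\begin{equation} \label{eq:kernel}
\prod_{i\in s} \LL_{x_i}(\eta_i t) = \sum_{n \geq 0} K_s[n|\vc{x}]\, \LL_n(\eta_s t).
\end{equation}
Let $\vc{X}=(X_1,\ldots,X_N)$ take values in $\ZZ_+^N$, and let $W$ be a discrete random variable (the side information) jointly distributed with $\vc{X}$. Given $(\vc{X},W)$, the beamsplitter sums $Z_s$ are drawn independently, with mass functions $K_s[\,\cdot\,|\vc{X}]$. We write $Z := Z_{[N]}$. When $N=2$ we also denote $Z$ by $X_1 \nadd{\eta_1} X_2$.
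\end{definition}

To see that these are mass functions, define $B_\eta$ for $0<\eta<1$ by
\begin{equation} \label{eq:B}
\LL_a(\eta t)\,\LL_b((1-\eta)t) = \sum_{n\geq 0} B_\eta[n|a,b]\,\LL_n(t).
\end{equation}
The coefficients $B_\eta[n|a,b]$ are non-negative by a theorem of Koornwinder \cite{koornwinder} (the Appendix recalls an optical proof). Setting $t=0$ shows that they sum to $1$ over $n$. For disjoint non-empty $s$ and $u$, multiplying two copies of \eqref{eq:kernel} gives
\begin{equation} \label{eq:assoc}
K_{s\cup u}[n|\vc{x}] = \sum_{a,b} B_{\eta_s/\eta_{s\cup u}}[n|a,b]\, K_s[a|\vc{x}]\, K_u[b|\vc{x}].
\end{equation}
Since $K_{\{i\}}[\,\cdot\,|\vc{x}]$ is the point mass at $x_i$, the claim follows by induction.

For independent inputs, this is the operation of \cite{guha,jg}. Those papers associate with $X$ a circularly symmetric variable $\widehat{X}$ on $\CC$, with density
\begin{equation} \label{eq:husimi}
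\sum_{n\geq 0} \pr(X=n)\, \frac{e^{-|r|^2}|r|^{2n}}{\pi\, n!},
\end{equation}
and add these variables in $\CC$. The proof of \cite[Theorem II.4]{jg} shows that
\[ \ep\exp\bigl(2\mathrm{i}\operatorname{Re}(\zeta^*\widehat{X})\bigr) = e^{-|\zeta|^2}\,\ep\LL_X(|\zeta|^2), \qquad \zeta\in\CC. \]
No moments are needed here, because $|\LL_n(t)|\leq e^{t/2}$ for $t\geq 0$ \cite[Eq. (7.21.3)]{szego}. Thus, for independent $X_i$, taking expectations in \eqref{eq:kernel} gives
\begin{equation} \label{eq:contsum}
\widehat{Z}_s \stackrel{d}{=} \sum_{i\in s}\sqrt{\eta_i/\eta_s}\;\widehat{X}_i,
\end{equation}
with independent summands on the right.

The paper is arranged as follows. Section \ref{sec:mills} expresses entropy through tail probabilities. Section \ref{sec:tail} gives the key identity, Theorem \ref{thm:tail}, which describes how beamsplitter addition acts on tails. Section \ref{sec:epi} contains our main result, Theorem \ref{thm:epi}, with its equality cases and its vector form. Section \ref{sec:mono} treats monotonicity and convergence, and Section \ref{sec:conc} describes what remains open. The longer proofs come after that. The Appendix gives the optical interpretation and extends the main result to finite-dimensional quantum side information.

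\section{Relation between entropy and tails} \label{sec:mills}

\begin{definition}
For $X$ with values in $\ZZ_+$ and discrete $W$, the conditional Mills ratio is the random variable $M_{X|W} := m[X,W]$, where
\[ m[n,w] := \frac{\pr(X>n,\,W=w)}{\pr(X=n,\,W=w)} \]
whenever the denominator is positive. If $W$ is constant we write $M_X$.
\end{definition}

\begin{example} \label{ex:geom}
The relation $\pr(X>n)=\lambda\pr(X=n)$ can be rewritten as $(1+\lambda)\pr(X>n)=\lambda\pr(X>n-1)$. It therefore holds for all $n \in \ZZ_+$ exactly when $X$ is geometric with mean $\lambda$. In that case $M_X=\lambda$.
\end{example}

Thus $M_X$ can be viewed as the mean of the geometric law which matches $X$ locally. The next lemma says that the entropy of $X$ is the average of the entropies of these laws. It is the chain rule for the successive questions ``is $X=0$?'', ``is $X=1$?'', and so on.

\begin{lemma} \label{lem:entropy}
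As an identity in $[0,\infty]$,
\[ H(X|W)=\ep\, g(M_{X|W}). \]
\end{lemma}
\begin{IEEEproof}
By conditioning we may take $W$ constant. Let $\psi(u)=-u\log u$, $p_n=\pr(X=n)$ and $F_n=\pr(X>n)$. If $p_n>0$ then
\[ p_n\, g(F_n/p_n)=\psi(p_n)+\psi(F_n)-\psi(F_{n-1}), \]
and if $p_n=0$ the right side vanishes. Summing over $n\leq k$ gives $\sum_{n\leq k}\psi(p_n)+\psi(F_k)$. Finally, $\psi(F_k)\to0$ as $k\to\infty$.
\end{IEEEproof}

For a random variable $T$ with values in $[0,\infty)$, define the quasi-arithmetic mean
\[ \mu(T) := g^{-1}\left(\ep\, g(T)\right)\in[0,\infty]. \]
Lemma \ref{lem:entropy} then reads
\begin{equation} \label{eq:Vmu}
V(X|W)=\mu(M_{X|W}).
\end{equation}
This mean satisfies an inequality of Minkowski type, which is an instance of the criterion in \cite[Section 3.16]{hlp}.

\begin{lemma} \label{lem:mink}
Let $T_1,\ldots,T_k$ be jointly distributed, with values in $[0,\infty)$, and let $\alpha_1,\ldots,\alpha_k>0$ sum to $1$. Then
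\[ \mu\Bigl(\sum_j\alpha_jT_j\Bigr)\geq\sum_j\alpha_j\,\mu(T_j). \]
\end{lemma}
\begin{IEEEproof} This is proved in Section \ref{sec:proofmink}. \end{IEEEproof}

\section{Tails and beamsplitter addition} \label{sec:tail}

\begin{definition}
A fractional partition of $[N]$ is a collection $\Cs$ of non-empty proper subsets, with weights $\beta_s>0$ such that $\sum_{s\in\Cs:\,i\in s}\beta_s=1$ for every $i$. We put $\alpha_s:=\beta_s\eta_s$, so that $\sum_{s\in\Cs}\alpha_s=1$.
\end{definition}

Examples are the singletons with $\beta_s=1$, and the sets of size $N-1$ with $\beta_s=1/(N-1)$. In the setting of Definition \ref{def:sum}, write
\begin{align*}
p[n,w] &:= \pr(Z=n,\,W=w),\\
\ol{p}[n,w] &:= \pr(Z>n,\,W=w),\\
p_s[a,b,w] &:= \pr(Z_s=a,\,Z_{s^c}=b,\,W=w),\\
\ol{p}_s[a,b,w] &:= \pr(Z_s>a,\,Z_{s^c}=b,\,W=w).
\end{align*}
We omit $w$ when there is no side information. By \eqref{eq:assoc}, for every non-empty proper $s$,
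\begin{equation} \label{eq:mass}
p[n,w]=\sum_{a,b}B_{\eta_s}[n|a,b]\,p_s[a,b,w].
\end{equation}
The heat equation of \cite{jg} comes from differentiating the product formula in $\eta$. If we differentiate it in $t$, we find that the same kernels also transport the tails.

\begin{theorem} \label{thm:tail}
For any law of $(\vc{X},W)$ and any fractional partition,
\begin{equation} \label{eq:tail}
\ol{p}[n,w]=\sum_{s\in\Cs}\alpha_s\sum_{a,b}B_{\eta_s}[n|a,b]\,\ol{p}_s[a,b,w].
\end{equation}
\end{theorem}
\begin{IEEEproof} This is proved in Section \ref{sec:prooftail}. \end{IEEEproof}

Taking the singletons and summing over $n$ and $w$ gives $\ep Z=\sum_i\eta_i\ep X_i$.

\begin{example}
Let $X_1=X_2=1$ and $\eta_1=\eta_2=1/2$. Then $Z$ is uniform on $\{0,2\}$, so $\pr(Z>0)=\pr(Z>1)=1/2$. The right side of \eqref{eq:tail} is $\frac12(B_{1/2}[n|0,1]+B_{1/2}[n|0,1])$, the mass function of a fair coin, in agreement.
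\end{example}

We say that $X$ has \emph{no gaps} if $\pr(X=n)=0$ implies $\pr(X>n)=0$. In this case $\ep M_X=\sum_n\pr(X>n)=\ep X$.

\begin{corollary} \label{cor:proj}
If the $X_i$ are independent and have no gaps, then
\[ M_Z=\ep\Bigl[\,\sum_i\eta_iM_{X_i}\,\Big|\,Z\Bigr]. \]
\end{corollary}
\begin{IEEEproof}
Write $M_{X_i}=m_i[X_i]$, with $m_i=0$ off the support of $X_i$. The assumptions give $\ol{p}_{\{i\}}[a,b]=m_i[a]\,p_{\{i\}}[a,b]$. By \eqref{eq:assoc},
\[ \sum_bB_{\eta_i}[n|a,b]\,p_{\{i\}}[a,b]=\pr(X_i=a,\,Z=n). \]
Now apply \eqref{eq:tail} to the singletons and divide by $p[n]$.
\end{IEEEproof}

\begin{remark}
Corollary \ref{cor:proj} parallels the projection property of Stein kernels (see \cite{lnp}), and the comparison of tail with mass function is familiar from Stein's method for the geometric law \cite{pekoz}. For two deterministic inputs, \eqref{eq:tail} is a summed form of the recurrence for $B_\eta$ given by Jabbour and Cerf \cite{jabbour}. The gain in the present setting is that, by Lemma \ref{lem:entropy}, the Mills ratio determines the entropy exactly.
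\end{remark}

\section{Entropy power inequality} \label{sec:epi}

\begin{theorem} \label{thm:epi}
Let $\vc{X}$ be any random vector in $\ZZ_+^N$, and let $W$ be any discrete side information. For every fractional partition,
\begin{equation} \label{eq:epi}
V(Z|W)\geq\sum_{s\in\Cs}\beta_s\,\eta_s\,V(Z_s|Z_{s^c},W).
\end{equation}
In particular, if $X_1,\ldots,X_N$ are independent then
\begin{equation} \label{eq:epiind}
V(Z)\geq\sum_{s\in\Cs}\beta_s\,\eta_s\,V(Z_s).
\end{equation}
\end{theorem}
\begin{IEEEproof} This is proved in Section \ref{sec:proofepi}. \end{IEEEproof}

Since $V\geq0$, the inequalities remain true if we only assume $\sum_{s\ni i}\beta_s\leq1$ for each $i$: add singletons to make up the difference. For fractional partitions we can identify the cases of equality.

\begin{theorem} \label{thm:equality}
Suppose that $W$ is constant and $H(Z)<\infty$.
\begin{enumerate}
\item Equality holds in \eqref{eq:epi} if and only if, for each $s\in\Cs$, the sum $Z_s$ is geometric and independent of $Z_{s^c}$.
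\item For independent inputs, equality holds in \eqref{eq:epiind} if and only if every $X_i$ is geometric. The means need not be equal.
\end{enumerate}
\end{theorem}
\begin{IEEEproof} This is proved in Section \ref{sec:proofeq}. \end{IEEEproof}

Next let each input $X_i=(X_i^1,\ldots,X_i^d)$ take values in $\ZZ_+^d$. Given $(\vc{X},W)$, draw the coordinates $Z_s^j$ independently, with mass functions $K_s[\,\cdot\,|X_1^j,\ldots,X_N^j]$. Put $V_d(\,\cdot\,|\,\cdot\,):=g^{-1}(H(\,\cdot\,|\,\cdot\,)/d)$.

\begin{theorem} \label{thm:vector}
For $\ZZ_+^d$-valued inputs with any joint law, any discrete $W$ and any fractional partition, \eqref{eq:epi} holds with $V_d$ in place of $V$.
\end{theorem}
\begin{IEEEproof} This is proved in Section \ref{sec:proofepi}. \end{IEEEproof}

\begin{remark}
The case $N=2$ of \eqref{eq:epiind} is \eqref{eq:conj}. For finite means this is already contained in \cite{openai}, and there we contribute only a classical proof. The function $e^{g}$ is increasing and strictly concave (see Section \ref{sec:proofmink}), so \eqref{eq:epiind} implies
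\[ e^{H(Z)}\geq\sum_{s\in\Cs}\beta_s\,\eta_s\,e^{H(Z_s)}. \]
For equal weights $\eta_i$, this is the bound of \cite[Theorem 1]{beigi} for one-mode number-diagonal states. For finite entropies it is strictly weaker than \eqref{eq:epiind} unless all the $H(Z_s)$ coincide.
\end{remark}

\begin{remark}
For standard real Gaussians $X,Y$ with correlation $-c$, where $0<c<1$, we have
\[ \var\bigl((X+Y)/\sqrt2\bigr)=1-c<1-c^2=\var(X|Y). \]
So the continuous analogue of \eqref{eq:two} needs a hypothesis on the dependence. It was proved by Johnson \cite{johnsondep} under a condition on score functions, and by Madiman, Melbourne and Roberto \cite{mmr} under log-supermodularity. Sign and phase symmetries are used in \cite{haojog,mnt} to obtain a different bound for dependent summands, in terms of their joint entropy.
\end{remark}

\section{Monotonicity and convergence} \label{sec:mono}

Taking $\Cs$ to be the sets of size $N-1$ gives the sharp discrete form of the inequality of \cite{abbn}.

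\begin{corollary} \label{cor:mono}
For independent $X_1,\ldots,X_N$ on $\ZZ_+$,
\[ (N-1)\,V(Z)\geq\sum_{i=1}^N(1-\eta_i)\,V\bigl(Z_{[N]\setminus\{i\}}\bigr). \]
In particular, let $S_N$ be the equally weighted beamsplitter sum of $N$ i.i.d. copies of $X$, with $S_1=X$. Then $H(S_N)\geq H(S_{N-1})$, and the inequality is strict unless $X$ is geometric or $H(S_{N-1})=\infty$.
\end{corollary}
\begin{IEEEproof}
The inequalities are cases of \eqref{eq:epiind}. If $H(S_N)=H(S_{N-1})<\infty$, then $X$ is geometric by Theorem \ref{thm:equality}.
\end{IEEEproof}

For inputs with no gaps, Corollary \ref{cor:proj} also reduces convergence to the geometric to a law of large numbers for Mills ratios.

\begin{corollary} \label{cor:rate}
Let the $X_i$ be independent, with no gaps and finite means. Let $G$ be geometric with mean $\lambda:=\sum_i\eta_i\ep X_i$, and suppose that $\lambda>0$. Then
\[ D(Z\|G)\leq\frac{\log(1+\lambda)}{\lambda^2}\sum_{i=1}^N\eta_i^2\var(M_{X_i}). \]
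\end{corollary}
\begin{IEEEproof}
Put $T=\sum_i\eta_iM_{X_i}$, so that $\ep T=\ep Z=\lambda$. Lemma \ref{lem:entropy}, Corollary \ref{cor:proj} and Jensen's inequality give $H(Z)\geq\ep g(T)$. Hence $D(Z\|G)=g(\lambda)-H(Z)\leq\ep R(T)$, where
\begin{align*}
R(x)&:=g(\lambda)+g'(\lambda)(x-\lambda)-g(x)\\
&=(x-\lambda)^2\int_0^1(1-u)\,\bigl|g''(\lambda+u(x-\lambda))\bigr|\,du.
\end{align*}
Since $|g''|$ is decreasing, the integral is largest at $x=0$. There it equals $R(0)/\lambda^2=\log(1+\lambda)/\lambda^2$.
\end{IEEEproof}

For i.i.d. inputs with $\var(M_X)<\infty$ and equal weights, this is an explicit bound of order $1/N$. That order is known for general quantum states under moment conditions \cite{bgm}, and we do not claim that it is optimal here.

\section{Conclusions} \label{sec:conc}

Entropy on $\ZZ_+$ is the average of a concave function of the Mills ratio, and tails obey a Leibniz rule under beamsplitter addition. Together with Lemma \ref{lem:mink}, these two facts give the sharp entropy power inequality for overlapping sums of dependent inputs. No semigroup or Fisher information is involved.

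Our argument does not apply to quantum states which are not diagonal in the number basis. For such states the dependent inequality \eqref{eq:epi} can fail, as we show in the Appendix. We do not know whether \eqref{eq:epiind} holds for all independent quantum inputs.

\section{Proof of Minkowski inequality, Lemma \ref{lem:mink}} \label{sec:proofmink}

We reduce the lemma to the concavity of a function of two variables, in the manner of Losonczi \cite{losonczi}. For $y>0$ put $h=g'(y)=\log(1+1/y)$. Then $g''(y)=-1/(y(1+y))$ and $2y+1=\coth(h/2)$. Define
\[ C(y):=\frac{g'(y)^2}{-g''(y)}=y(1+y)h^2=\left(\frac{h/2}{\sinh(h/2)}\right)^2. \]
Note that $C<1$, so $(e^g)''=e^g g''(1-C)<0$, as used in Section \ref{sec:epi}. Differentiation gives
\[ \kappa(y):=\frac{C'(y)}{g'(y)}=(2y+1)h-2=h\coth(h/2)-2. \]
This increases with $h$, and so decreases with $y$, a fact which also appears in \cite[Section 6.2]{ado}. Hence, for all $x,y>0$,
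\begin{align}
C(x)&=C(y)+\int_y^x\kappa(u)g'(u)\,du\nonumber\\
&\leq C(y)+\kappa(y)\bigl(g(x)-g(y)\bigr). \label{eq:tangent}
\end{align}

Now consider
\[ \Phi(x,y):=\frac{g(x)-g(y)}{g'(y)}. \]
Since $(1/g')'=1/C$, we have $\Phi_y=(g(x)-g(y))/C(y)-1$, and
\begin{align*}
\Phi_{xx}&=-\frac{g'(x)^2}{g'(y)C(x)},\qquad \Phi_{xy}=\frac{g'(x)}{C(y)},\\
\Phi_{yy}&=-\frac{g'(y)}{C(y)^2}\Bigl(C(y)+\kappa(y)\bigl(g(x)-g(y)\bigr)\Bigr)\\
&\leq-\frac{g'(y)C(x)}{C(y)^2},
\end{align*}
where the last step is \eqref{eq:tangent}. Thus $\Phi_{xx}<0$ and $\Phi_{xx}\Phi_{yy}\geq\Phi_{xy}^2$, so $\Phi$ is concave on $(0,\infty)^2$. As $1/g'(y)\to0$ when $y\to0$, it extends to a continuous concave function on $[0,\infty)^2$, with $\Phi(x,0)=0$.

\begin{IEEEproof}[Proof of Lemma \ref{lem:mink}]
Choose finite numbers $y_j$ with $0\leq y_j\leq\mu(T_j)$, and put $y=\sum_j\alpha_jy_j$ and $T=\sum_j\alpha_jT_j$. It suffices to show that $\mu(T)\geq y$, and we may assume that $y>0$. Each $\Phi(T_j,y_j)$ is bounded below. Its expectation is non-negative, because $\ep g(T_j)\geq g(y_j)$. By concavity,
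\[ \frac{\ep g(T)-g(y)}{g'(y)}=\ep\Phi(T,y)\geq\sum_j\alpha_j\,\ep\Phi(T_j,y_j)\geq0. \]
Hence $\ep g(T)\geq g(y)$, as required.
\end{IEEEproof}

\section{Proof of tail identity, Theorem \ref{thm:tail}} \label{sec:prooftail}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tail}]
Fix $\vc{x}\in\ZZ_+^N$. Let $P_s(t)$ be the polynomial in \eqref{eq:kernel}, and put $\ol{K}_s[a|\vc{x}]:=\sum_{n>a}K_s[n|\vc{x}]$. The Laguerre polynomials satisfy $\LL_n'=-\sum_{a<n}\LL_a$ \cite[Eqs. (5.1.13), (5.1.14)]{szego}. Differentiating the right side of \eqref{eq:kernel} therefore gives
\begin{equation} \label{eq:deriv}
-P_s'(t)=\eta_s\sum_{a}\ol{K}_s[a|\vc{x}]\,\LL_a(\eta_st).
\end{equation}
On the other hand, the product rule and the definition of a fractional partition give
\begin{equation} \label{eq:leibniz}
\sum_{s\in\Cs}\beta_sP_s'P_{s^c}=\sum_{s\in\Cs}\beta_s\sum_{i\in s}P_{\{i\}}'P_{\{i\}^c}=P_{[N]}'.
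\end{equation}
Substituting \eqref{eq:deriv} and \eqref{eq:kernel} into \eqref{eq:leibniz}, we obtain
\begin{multline*}
\sum_n\ol{K}_{[N]}[n|\vc{x}]\,\LL_n(t)\\
=\sum_{s\in\Cs}\alpha_s\sum_{a,b}\ol{K}_s[a|\vc{x}]\,K_{s^c}[b|\vc{x}]\,\LL_a(\eta_st)\,\LL_b(\eta_{s^c}t).
\end{multline*}
All these sums are finite. We expand the last product by \eqref{eq:B} and use the linear independence of the $\LL_n$ to get
\begin{multline} \label{eq:pointtail}
\ol{K}_{[N]}[n|\vc{x}]\\
=\sum_{s\in\Cs}\alpha_s\sum_{a,b}B_{\eta_s}[n|a,b]\,\ol{K}_s[a|\vc{x}]\,K_{s^c}[b|\vc{x}].
\end{multline}
Multiply by $\pr(\vc{X}=\vc{x},W=w)$ and sum over $\vc{x}$. Every term is non-negative, so the sums may be interchanged, and \eqref{eq:tail} follows.
\end{IEEEproof}

\section{Proof of entropy power inequality, Theorems \ref{thm:epi} and \ref{thm:vector}} \label{sec:proofepi}

\begin{IEEEproof}[Proof of Theorem \ref{thm:epi}]
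For $s\in\Cs$ and $(n,w)$ with $p[n,w]>0$, define
\begin{equation} \label{eq:ts}
t_s[n,w]:=\frac{1}{p[n,w]}\sum_{a,b}B_{\eta_s}[n|a,b]\,\ol{p}_s[a,b,w],
\end{equation}
and put $T_s:=t_s[Z,W]$. Theorem \ref{thm:tail} says that
\[ M_{Z|W}=\sum_{s\in\Cs}\alpha_sT_s. \]
In particular each $T_s$ is finite. By \eqref{eq:Vmu} and Lemma \ref{lem:mink},
\begin{equation} \label{eq:step1}
V(Z|W)\geq\sum_{s\in\Cs}\alpha_s\,\mu(T_s).
\end{equation}

It remains to bound $\mu(T_s)$ for each fixed $s$. Write $m_s:=\ol{p}_s/p_s$ where $p_s>0$, and $m_s:=0$ elsewhere. By \eqref{eq:mass},
\[ \pi_{n,w}[a,b]:=\frac{B_{\eta_s}[n|a,b]\,p_s[a,b,w]}{p[n,w]} \]
is a mass function in $(a,b)$. Recall that $g$ is increasing and concave. We first discard from \eqref{eq:ts} the terms with $p_s[a,b,w]=0$, and then apply Jensen's inequality:
\begin{align}
g(t_s[n,w])&\geq g\Bigl(\sum_{a,b}\pi_{n,w}[a,b]\,m_s[a,b,w]\Bigr)\label{eq:discard}\\
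&\geq\sum_{a,b}\pi_{n,w}[a,b]\,g(m_s[a,b,w]).\label{eq:jensen}
\end{align}
Multiply by $p[n,w]$ and sum over $(n,w)$. Pairs with $p[n,w]=0$ may be included, since for them $B_{\eta_s}[n|a,b]\,p_s[a,b,w]=0$ by \eqref{eq:mass}. Using $\sum_nB_{\eta_s}[n|a,b]=1$ and Lemma \ref{lem:entropy}, we find
\begin{align}
\ep g(T_s)&\geq\sum_{a,b,w}p_s[a,b,w]\,g(m_s[a,b,w])\nonumber\\
&=H(Z_s|Z_{s^c},W).\label{eq:step2}
\end{align}
Thus $\mu(T_s)\geq V(Z_s|Z_{s^c},W)$, and \eqref{eq:step1} gives \eqref{eq:epi}.

If the inputs are independent, then so are $Z_s$ and $Z_{s^c}$. Taking $W$ constant gives \eqref{eq:epiind}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:vector}]
We use the superscript $<j$ for the first $j-1$ coordinates, and put
\[ v_{s,j}:=V\bigl(Z_s^j\,\big|\,Z_s^{<j},Z_{s^c},W\bigr). \]
Apply Theorem \ref{thm:epi} to the $j$th coordinates of the inputs, with side information $(Z^{<j},W)$. This gives
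\[ V(Z^j|Z^{<j},W)\geq\sum_{s\in\Cs}\alpha_sV\bigl(Z_s^j\,\big|\,Z_{s^c}^j,Z^{<j},W\bigr). \]
Fix $s$. For each $k<j$, draw $\widetilde{Z}^k$ from $B_{\eta_s}[\,\cdot\,|Z_s^k,Z_{s^c}^k]$, using fresh randomness. By \eqref{eq:assoc}, the triples $(Z_s^j,Z_{s^c}^j,\widetilde{Z}^{<j})$ and $(Z_s^j,Z_{s^c}^j,Z^{<j})$ have the same law given $(\vc{X},W)$. Moreover, $(Z_{s^c}^j,\widetilde{Z}^{<j},W)$ is obtained from $(Z_s^{<j},Z_{s^c},W)$ by a Markov kernel. Data processing therefore yields
\begin{equation} \label{eq:coord}
V(Z^j|Z^{<j},W)\geq\sum_{s\in\Cs}\alpha_s\,v_{s,j}.
\end{equation}
If some $v_{s,j}$ is infinite, then $H(Z|W)=\infty$ and we are done. Otherwise let $J$ be uniform on $\{1,\ldots,d\}$. The chain rule, \eqref{eq:coord} and Lemma \ref{lem:mink} give
\[ V_d(Z|W)\geq\mu\Bigl(\sum_{s\in\Cs}\alpha_sv_{s,J}\Bigr)\geq\sum_{s\in\Cs}\alpha_s\,\mu(v_{s,J}). \]
By the chain rule again, $\mu(v_{s,J})=V_d(Z_s|Z_{s^c},W)$.
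\end{IEEEproof}

\section{Proof of equality conditions, Theorem \ref{thm:equality}} \label{sec:proofeq}

We use the fact that every pair of inputs can produce the output $0$.

\begin{lemma} \label{lem:zero}
For $0<\eta<1$ and $a,b\in\ZZ_+$,
\[ B_\eta[0|a,b]=\binom{a+b}{a}(1-\eta)^a\eta^b>0. \]
\end{lemma}
\begin{IEEEproof}
By orthogonality, $B_\eta[0|a,b]$ is the integral of the left side of \eqref{eq:B} against $e^{-t}dt$ on $[0,\infty)$. We have $\sum_a\LL_a(t)x^a=(1-x)^{-1}e^{-tx/(1-x)}$ \cite[Eq. (5.1.9)]{szego}. So for $0\leq x,y<1$,
\begin{align*}
\sum_{a,b}B_\eta[0|a,b]\,x^ay^b
&=\frac{\bigl(1+\frac{\eta x}{1-x}+\frac{(1-\eta)y}{1-y}\bigr)^{-1}}{(1-x)(1-y)}\\
&=\frac{1}{1-(1-\eta)x-\eta y}.
\end{align*}
The interchange of sum and integral is justified by $|\LL_n(t)|\leq e^{t/2}$. Expanding the last expression gives the formula.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:equality}]

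1) Suppose that equality holds in \eqref{eq:epi}. Since $V(Z)<\infty$, \eqref{eq:step1} forces equality in \eqref{eq:step2} for every $s\in\Cs$, with both sides finite. Hence \eqref{eq:discard} and \eqref{eq:jensen} are equalities whenever $p[n]>0$. By Lemma \ref{lem:zero} and \eqref{eq:mass}, this applies to $n=0$, and $\pi_0[a,b]>0$ exactly when $p_s[a,b]>0$.

Since $g$ is strictly increasing, equality in \eqref{eq:discard} at $n=0$ shows that $\ol{p}_s[a,b]=0$ whenever $p_s[a,b]=0$. Since $g$ is strictly concave, equality in \eqref{eq:jensen} shows that $m_s$ takes a single value $\lambda_s$ on the support of $p_s$. Together these give
\begin{equation} \label{eq:eqcase}
\ol{p}_s[a,b]=\lambda_s\,p_s[a,b]\quad\text{for all }a,b.
\end{equation}
By Example \ref{ex:geom}, \eqref{eq:eqcase} holds exactly when $Z_s$ is geometric with mean $\lambda_s$ and independent of $Z_{s^c}$.

Conversely, suppose that \eqref{eq:eqcase} holds for each $s\in\Cs$. Then \eqref{eq:mass} and \eqref{eq:tail} give $\ol{p}=\lambda p$, where $\lambda=\sum_s\alpha_s\lambda_s$. So $V(Z)=\lambda$, and equality holds.

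2) Let the inputs be independent. The density \eqref{eq:husimi} determines the law of $X$, and $\ep|\widehat{X}|^2=1+\ep X$. For geometric $X$ it is a circularly symmetric Gaussian density. It follows that $X$ is geometric if and only if $\widehat{X}$ is Gaussian.

If every $X_i$ is geometric, then every $Z_s$ is geometric by \eqref{eq:contsum}, and part 1) gives equality. Conversely, if equality holds, then $\widehat{Z}_s$ is Gaussian for each $s\in\Cs$. Cram\'er's theorem \cite{cramer} states that independent real random variables with a normal sum are themselves normal. Applied to the one-dimensional projections of \eqref{eq:contsum}, it shows that $\widehat{X}_i$ is Gaussian for all $i\in s$. Every $i$ belongs to some $s\in\Cs$, so every $X_i$ is geometric.
\end{IEEEproof}

\appendix

Here we translate our results into the language of quantum optics, and then extend them to side information held in a quantum system. The main text does not depend on this material.

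\subsection{Number-diagonal states}

Consider bosonic modes with annihilation operators $a_1,\ldots,a_N$. The number state $|n\rangle$ has normally ordered characteristic function $\LL_n(|\zeta|^2)$, and these functions multiply when independent modes are mixed (see the Appendix of \cite{jg}). By \eqref{eq:kernel}, if the input is $|x_1,\ldots,x_N\rangle$, then the mode $\sum_{i\in s}\sqrt{\eta_i/\eta_s}\,a_i$ is in the state $\sum_nK_s[n|\vc{x}]\,|n\rangle\langle n|$. In particular $K_s\geq0$.

For the input state $\sum_{\vc{x}}\pr(\vc{X}=\vc{x})\,|\vc{x}\rangle\langle\vc{x}|$, the two modes belonging to $s$ and $s^c$ are therefore jointly diagonal, with photon numbers distributed as $(Z_s,Z_{s^c})$. So Theorem \ref{thm:epi} is also a statement about the von Neumann entropies of such states.

\begin{example}
Diagonality cannot be dropped from \eqref{eq:two}. Let the mode $(a_1+a_2)/\sqrt2$ be in the vacuum, and let $(a_1-a_2)/\sqrt2$ be thermal with mean $2\lambda>0$. Each input mode is then thermal with mean $\lambda$, so both conditional entropies equal $g(2\lambda)-g(\lambda)>0$. However, the output of the balanced beamsplitter has entropy $0$.
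\end{example}

\subsection{Quantum side information}

Let $Q$ be a finite-dimensional quantum system correlated with $(\vc{X},W)$. The joint state is described by positive semidefinite matrices $\rho[\vc{x},w]$ whose traces sum to $1$. Any discrete variables generated from $(\vc{X},W)$ by a Markov kernel inherit a matrix-valued mass function, obtained by averaging $\rho$ against that kernel.

Write $S(A)=-\tr A\log A$. If $(Y,U)$ has matrix-valued mass function $\sigma[y,u]$, its conditional entropy is
\[ H(Y|U,Q)=\sum_u\Bigl(\sum_yS(\sigma[y,u])-S\Bigl(\sum_y\sigma[y,u]\Bigr)\Bigr). \]
Each bracket lies in $[0,\infty]$, as Step 2 below confirms. We define $V$ and $V_d$ from this entropy as before.

De Palma and Trevisan \cite{dt} proved a conditional quantum EPI with $e^H$ in place of $V$, for general inputs which are conditionally independent given $Q$. For integer-valued inputs we obtain the photon number form, with no independence assumption.

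\begin{theorem} \label{thm:quantum}
For $\ZZ_+^d$-valued inputs, discrete $W$ and finite-dimensional $Q$, in any joint state as above, and for any fractional partition,
\[ V_d(Z|W,Q)\geq\sum_{s\in\Cs}\beta_s\,\eta_s\,V_d(Z_s|Z_{s^c},W,Q). \]
\end{theorem}

The tail and the mass function need no longer commute. We replace their ratio by a scalar random variable, constructed from a formula of Frenkel \cite{frenkel}. After a change of variable, this formula states that for positive semidefinite matrices $A,F$ with $\ker F\subseteq\ker A$,
\begin{multline} \label{eq:frenkel}
\tr A(\log A-\log F)=\tr(A-F)\\
+\int_1^\infty\left(\frac{\tr(A-\gamma F)_+}{\gamma}+\frac{\tr(F-\gamma A)_+}{\gamma^2}\right)d\gamma,
\end{multline}
where $(\cdot)_+$ denotes the positive part.

\begin{IEEEproof}[Proof of Theorem \ref{thm:quantum}]

\emph{Step 1: an integral formula.} For positive semidefinite $A,E$, put
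\begin{align*}
\omega(A,E)&:=\min_{0\leq P\leq I}\tr\bigl(AP+E(I-P)\bigr)\\
&=\tr E-\tr(E-A)_+.
\end{align*}
The first expression shows that $\omega$ is symmetric, non-decreasing in each argument and positively homogeneous, with $0\leq\omega(A,E)\leq\min(\tr A,\tr E)$. It also shows that, for convergent series,
\begin{equation} \label{eq:super}
\omega\Bigl(\sum_kA_k,\sum_kE_k\Bigr)\geq\sum_k\omega(A_k,E_k).
\end{equation}
Take $F=A+E$ in \eqref{eq:frenkel}. The first term of the integrand vanishes, and shifting $\gamma$ by $1$ gives
\[ \tr A\bigl(\log(A+E)-\log A\bigr)=\int_0^\infty\frac{\omega(\gamma A,E)}{(1+\gamma)^2}\,d\gamma. \]
Exchanging $A$ and $E$, and substituting $1/\gamma$ for $\gamma$, gives
\[ \tr E\bigl(\log(A+E)-\log E\bigr)=\int_0^\infty\frac{\omega(\gamma A,E)}{\gamma(1+\gamma)^2}\,d\gamma. \]
The sum of these two identities is
\begin{equation} \label{eq:intrep}
S(A)+S(E)-S(A+E)=\int_0^\infty\frac{\omega(\gamma A,E)}{\gamma(1+\gamma)}\,d\gamma.
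\end{equation}
For the scalars $A=1$ and $E=x$, this reads
\begin{equation} \label{eq:gint}
g(x)=\int_0^\infty\frac{\min(\gamma,x)}{\gamma(1+\gamma)}\,d\gamma.
\end{equation}

\emph{Step 2: a substitute for the Mills ratio.} Let $Y$ take values in $\ZZ_+$. Put $\ol{\sigma}[n,u]:=\sum_{k>n}\sigma[k,u]$ and
\[ \Lambda_{Y|U}(\gamma):=\sum_{n,u}\omega\bigl(\gamma\,\sigma[n,u],\,\ol{\sigma}[n,u]\bigr),\qquad\gamma\geq0. \]
Apply \eqref{eq:intrep} with $A=\sigma[n,u]$ and $E=\ol{\sigma}[n,u]$, and sum over $n$. The left side telescopes as in Lemma \ref{lem:entropy}, and $S(\ol{\sigma}[n,u])\to0$ because the dimension is finite. Summing over $u$, we obtain
\begin{equation} \label{eq:Hint}
H(Y|U,Q)=\int_0^\infty\frac{\Lambda_{Y|U}(\gamma)}{\gamma(1+\gamma)}\,d\gamma.
\end{equation}
The function $\Lambda_{Y|U}$ is concave and non-decreasing, with $0\leq\Lambda_{Y|U}(\gamma)\leq\gamma$. By dominated convergence, $\Lambda_{Y|U}(\gamma)/\gamma\to0$ as $\gamma\to\infty$. Its right derivative therefore equals $\pr(T>\gamma)$ for some random variable $T$ with values in $[0,\infty)$. Thus $\Lambda_{Y|U}(\gamma)=\ep\min(\gamma,T)$, and \eqref{eq:gint} and \eqref{eq:Hint} give $V(Y|U,Q)=\mu(T)$.

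\emph{Step 3: the tail identity.} Let $d=1$, and write $\Lambda:=\Lambda_{Z|W}$ and $\Lambda_s:=\Lambda_{Z_s|Z_{s^c},W}$. Averaging \eqref{eq:assoc} and \eqref{eq:pointtail} against $\rho$ shows that \eqref{eq:mass} and \eqref{eq:tail} hold for the matrix-valued versions of $p,\ol{p},p_s,\ol{p}_s$. Hence, if $\gamma=\sum_s\alpha_s\gamma_s$ with all $\gamma_s\geq0$, the pair $(\gamma p[n,w],\ol{p}[n,w])$ equals
\[ \sum_{s\in\Cs}\alpha_s\sum_{a,b}B_{\eta_s}[n|a,b]\,\bigl(\gamma_sp_s[a,b,w],\,\ol{p}_s[a,b,w]\bigr). \]
Applying \eqref{eq:super} and summing over $n$ and $w$ gives
\begin{equation} \label{eq:BM}
\Lambda\Bigl(\sum_{s\in\Cs}\alpha_s\gamma_s\Bigr)\geq\sum_{s\in\Cs}\alpha_s\Lambda_s(\gamma_s).
\end{equation}

\emph{Step 4: a comonotone coupling.} Let $T_s$ be the variable associated with $\Lambda_s$ in Step 2. Using quantile functions, realize all the $T_s$ as non-decreasing functions on $(0,1)$ with Lebesgue measure, and put $T=\sum_s\alpha_sT_s$. We use a standard property of such sums (compare \cite{dhaene}).

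Fix $\gamma\geq0$, and let $\mathcal{J}$ be the initial interval on which $T\leq\gamma$. Put $l_s=\sup_{\mathcal{J}}T_s$, or $l_s=0$ if $\mathcal{J}$ is empty. By monotonicity, $\sum_s\alpha_sl_s\leq\gamma$. Put $r_s=\inf_{\mathcal{J}^c}T_s$, or $r_s=\infty$ if $\mathcal{J}^c$ is empty. Then $r_s\geq l_s$ and $\sum_s\alpha_sr_s\geq\gamma$. So there are finite $\gamma_s\in[l_s,r_s]$ with $\sum_s\alpha_s\gamma_s=\gamma$.

For every $s$ we have $T_s\leq\gamma_s$ on $\mathcal{J}$ and $T_s\geq\gamma_s$ off $\mathcal{J}$. Therefore
\[ \min(\gamma,T)=\sum_{s\in\Cs}\alpha_s\min(\gamma_s,T_s). \]
Taking expectations and using \eqref{eq:BM}, we get $\Lambda(\gamma)\geq\ep\min(\gamma,T)$ for every $\gamma$. By \eqref{eq:gint}, \eqref{eq:Hint} and Lemma \ref{lem:mink},
\[ V(Z|W,Q)\geq\mu(T)\geq\sum_{s\in\Cs}\alpha_s\,\mu(T_s). \]
Since $\mu(T_s)=V(Z_s|Z_{s^c},W,Q)$, this proves the case $d=1$.

\emph{Step 5: vectors.} Besides the scalar case and Lemma \ref{lem:mink}, the proof of Theorem \ref{thm:vector} uses two properties of conditional entropy. The first is the chain rule, which follows directly from the definition of $H(Y|U,Q)$. The second is that $H(Y|U',Q)\geq H(Y|U,Q)$ when $U'$ is obtained from $U$ by a Markov kernel. This follows from \eqref{eq:Hint}, since \eqref{eq:super} gives $\Lambda_{Y|U'}\geq\Lambda_{Y|U}$. That proof therefore applies with $Q$ added to every conditioning.
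\end{IEEEproof}

\end{document}
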